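# Multivariate denoising of low-rank signals using wavelets and principal component analysis: minimax rates and a conditional computational limit

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal with $p$ channels of length $n$ is observed in Gaussian noise, white in time, whose unknown covariance has diagonal at most $1$ and largest eigenvalue at most $p/m$. The channels span at most $r$ dimensions, and each lies in a Besov ball $B^\alpha_{\pi,q}$ with $\alpha\ge\max(1/\pi,1/2)$. The minimax risk is found up to constants. It is the smaller of the univariate rate and the rate obtained by multiplying the sample size by $m/r$ and adding $r/n$.

A polynomial-time procedure combining wavelets and principal component analysis attains a second explicit rate, within two logarithmic factors, without knowing the smoothness, $r$ or $m$. The two rates coincide when $\pi\ge2$. For every $\pi<2$ they differ by a power of $n$ for some $(m,r)$. When $p$, $m$ and $r$ are powers of $n$, the exponent of the second rate cannot be improved by low-degree polynomials. Under the bipartite planted clique hypothesis, it cannot be improved by any polynomial-time estimator.

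*Keywords:* Multivariate denoising; Wavelets; PCA; Minimax rates; Planted clique

## 1. Introduction

Wavelet thresholding exploits the regularity of a signal in time, while principal component analysis (PCA) exploits linear relations between its channels. Aminghafari, Cheze and Poggi (2006), building on the multiscale PCA of Bakshi (1998), combined the two and observed a marked gain from the PCA step. Their theory covers the procedure without that step and gives the univariate rate for each channel. How large can the gain be, and how much of it can be computed?

Several lines of work come close to these questions. Johnstone and Lu (2009) select wavelet coordinates by their variance before a PCA, and Birnbaum et al. (2013) show that this selection can miss the minimax rate for eigenvectors. Bunea et al. (2012) and Yang et al. (2016) obtain risk bounds for matrices that are both sparse and of low rank. Their sparsity is common to the columns, so each active row costs $r$ parameters. For $r$ sources with $K$ active coefficients each, at unrelated places, this counts $r^2K$ parameters instead of $rK$. Matsuda (2022) obtains sharp adaptation over multivariate Sobolev ellipsoids, where linear rules suffice. Computational lower bounds are known for sparse PCA, planted submatrices and sparse clustering (Berthet and Rigollet, 2013; Ma and Wu, 2015; Brennan et al., 2018; Schramm and Wein, 2022; Even et al., 2025). To our knowledge, neither question has been answered for the class of Aminghafari et al. under a rank constraint.

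This paper considers that class: each of the $p$ channels belongs to a Besov ball $B^\alpha_{\pi,q}$, here with $\alpha\ge\max(1/\pi,1/2)$, and the signal has rank at most $r$. No common support, eigenvalue gap or incoherence is assumed. The noise variances are at most $1$, and the largest eigenvalue of the noise covariance is at most $p/m$. Thus $m$ is an effective number of channels, equal to $p$ for white noise and to $1$ for perfectly correlated noise.

Let $\psi(x)=x^{-2\alpha/(2\alpha+1)}$, so that $\psi(n)$ is the univariate minimax rate (Donoho and Johnstone, 1998). We prove that the minimax mean squared error has the order

$$\rho_{\rm stat}=\min\Big\{\psi(n),\ \psi\Big(\frac{nm}{r}\Big)+\frac rn\Big\}.\tag{1}$$

We then give a polynomial-time procedure which attains, up to logarithms,

$$\rho_{\rm poly}=\min\Big\{\psi(n),\ \psi\Big(\frac{nm}{r}\Big)+\frac rn+\gamma\Big\}.\tag{2}$$

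Here $\gamma=0$ if $\pi\ge2$. If $\pi<2$, then with $b=\pi(2\alpha+1)-1$ and $\nu=r/\sqrt m$,

$$\gamma=\begin{cases}(\nu/n)^{1-\pi/(2b)}&\text{if }\nu\le1,\\[2pt] \nu^{1-1/b}\,n^{-1+\pi/(2b)}&\text{if }\nu\ge1.\end{cases}\tag{3}$$

When $p$, $m$ and $r$ are powers of $n$, the exponent of (2) cannot be improved by low-degree polynomials, nor in polynomial time if the bipartite planted clique hypothesis holds. Thus the condition $\pi<2$, under which linear methods fail for one channel, is under this hypothesis also the condition under which all efficient methods can fail to be minimax for several channels.

Section 2 establishes (1). Section 3 describes the procedure, proves an oracle inequality and the computational lower bounds, and ends with an example.

## 2. Minimax denoising of low-rank signals

### 2.1. Model

We observe $X(t)=f(t)+\varepsilon(t)\in\mathbb R^p$ for $t=1,\dots,n$, where $n=2^J\ge8$ and the $\varepsilon(t)$ are independent $N(0,\Sigma)$. An orthogonal wavelet transform of each channel gives the $n\times p$ matrix

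$$Y=\Theta+Z,$$

where the rows of $Z$ are again independent $N(0,\Sigma)$. The rows are grouped into levels $j=0,\dots,J-1$, from coarse to fine. Level $j\ge1$ has $N_j=2^j$ rows. Level $0$ includes the approximation coefficient and has $N_0=2$ rows. The corresponding blocks are denoted by $Y_j$ and $\Theta_j$.

Fix $0<\pi,q\le\infty$, $\alpha\ge\max(1/\pi,1/2)$ and $C_0>0$. With $s=\alpha+1/2-1/\pi$, we take the Besov ball in its usual sequence form,

$$\mathcal B=\Big\{\theta\in\mathbb R^n:\ \big\|(2^{js}\|\theta_j\|_\pi)_{j}\big\|_q\le C_0\sqrt n\Big\}.$$

For integers $r\ge1$ and $1\le m\le p$, let

$$\mathcal M_r=\{\Theta:\ \text{all columns lie in }\mathcal B,\ \operatorname{rank}\Theta\le r\},$$

$$\mathcal S_m=\{\Sigma\succeq0:\ \max_i\Sigma_{ii}\le1,\ \|\Sigma\|_{\rm op}\le\kappa\},\qquad \kappa=p/m.$$

The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. The maximal risk of an estimator is

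$$\mathcal R(\hat\Theta)=\sup_{\Theta\in\mathcal M_r,\ \Sigma\in\mathcal S_m}\frac1{np}\,\mathbb E\|\hat\Theta-\Theta\|^2 .$$

By orthogonality it is the same in the time domain. Unless stated otherwise, constants depend only on $\alpha$, $\pi$ and $C_0$.

### 2.2. Theoretical results

#### 2.2.1. A bound for an arbitrary class of channels

We use the column selection theorem of Guruswami and Sinop (2012). For any matrix $A$ and integers $d\ge r$, the projector $\Pi$ on the span of some set of at most $d$ columns of $A$ satisfies

$$\|A-\Pi A\|^2\le\frac{d+1}{d+1-r}\ \min_{\operatorname{rank}B\le r}\|A-B\|^2.\tag{4}$$

**Proposition 1.** *Let $\mathcal F\subset\mathbb R^n$ be covered by $e^{\mathcal H}$ balls of radius $\delta$. There is an estimator such that, for all $\Sigma\in\mathcal S_m$ and all $\Theta$ of rank at most $r$ with columns in $\mathcal F$,*

$$\frac1p\,\mathbb E\|\hat\Theta-\Theta\|^2\le C\Big(\delta^2+\frac rm\,\mathcal H+r\Big),$$

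*where $C$ is an absolute constant.*

**Proof.** Consider the subspaces $\mathcal V$ spanned by $2r-1$ centres of the covering, repetitions allowed. There are at most $e^{2r\mathcal H}$ of them. Let $\hat\Theta$ minimize $\|Y-M\|$ over the matrices $M$ whose columns all lie in one such subspace.

Replace each column of $\Theta$ by a nearest centre. The resulting matrix $A$ is within $\sqrt p\,\delta$ of $\Theta$, which has rank at most $r$. By (4) with $d=2r-1$, some $M^*$ with columns in one of these subspaces $\mathcal V^*$ satisfies $\|M^*-\Theta\|\le(1+\sqrt2)\sqrt p\,\delta$.

Put $\xi=\max_{\mathcal V}\|\Pi_{\mathcal V+\mathcal V^*}Z\|$. The inequality $\|Y-\hat\Theta\|\le\|Y-M^*\|$ gives

$$\|\hat\Theta-M^*\|^2\le2\langle Y-M^*,\hat\Theta-M^*\rangle\le2\big(\|\Theta-M^*\|+\xi\big)\|\hat\Theta-M^*\|.$$

Each norm in the definition of $\xi$ has second moment at most $4rp$, and is a $\sqrt\kappa$-Lipschitz function of a standard Gaussian matrix. Gaussian concentration and a union bound give $\mathbb E\xi^2\le C(rp+\kappa r\mathcal H)$, which proves the claim. □

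#### 2.2.2. Minimaxity

All lower bounds use the following reduction to white noise. Let $m'$ be the largest power of two not exceeding $m$, and take a problem with $m'$ channels and identity covariance. Copy each observed channel $\lfloor p/m\rfloor$ times and complete with zero channels. The new noise covariance belongs to $\mathcal S_m$, and at least $p/4$ channels are used.

Applying an estimator and averaging over the copies gives an estimator for the smaller problem, with at most four times the risk. This construction preserves polynomial running time and polynomial degree. Replacing $(m,r)$ by $(m',\min(r,m'))$ changes (1) and (2) by bounded factors only. In lower bounds we may therefore assume that

$$p=m\text{ is a power of two},\qquad\Sigma=I,\qquad r\le m.\tag{5}$$

**Theorem 1.** *In the model of Section 2.1, for all $n,p,m,r$,*

$$c\,\rho_{\rm stat}\le\inf_{\hat\Theta}\mathcal R(\hat\Theta)\le C\,\rho_{\rm stat}.$$

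**Proof.** Since $\alpha>(1/\pi-1/2)_+$, the classical entropy bound for Besov bodies (see Birgé and Massart, 2000) states that $\mathcal B$ has a $\delta$-covering with $\mathcal H\le C(\sqrt n/\delta)^{1/\alpha}$. Proposition 1 with $\delta^2=n\psi(nm/r)$ gives the second term of the minimum in (1). The case $p=m=r=1$, applied to each channel separately, gives the first term.

For the lower bound assume (5), and let $c_0=\min(1,C_0)$. Suppose that a coefficient shared by $g$ channels equals $\pm c_0/\sqrt g$, with an independent uniform sign. Its sufficient statistic is $N(\pm c_0,1)$, so it contributes at least a constant to the unnormalized Bayes risk. A column with $N=2^j$ such coefficients at level $j$, and no others, belongs to $\mathcal B$ if $N\le(ng)^{1/(2\alpha+1)}$.

First take $g=1$, and let $N$ be the largest power of two not exceeding $\min(r,n^{1/(2\alpha+1)})$. The rank is at most $N\le r$. The risk is at least $cN/n\ge c'\min\{r/n,\psi(n)\}$.

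Next take $r$ groups of $g=\lfloor m/r\rfloor$ identical channels, and let $N$ be the largest power of two not exceeding $(ng)^{1/(2\alpha+1)}$. If $N\le n/2$, the risk is at least $crN/(nm)\ge c'\psi(nm/r)$. If $N\ge n$, then $\psi(nm/r)\le N^{-2\alpha}\le1/n$, and the first construction already gives this bound.

The sum of these two lower bounds is at least $c'\rho_{\rm stat}$. □

## 3. Denoising in polynomial time using wavelets and PCA

The estimator of Proposition 1 searches over exponentially many subspaces. We now consider estimators, possibly randomized, whose running time is polynomial in $np$. As is customary, the rounding of real numbers is ignored (see Ma and Wu, 2015, for discretization).

### 3.1. Procedure

Let $d_t(x)=\operatorname{sgn}(x)(|x|-t)_+$, $L=\log(np)$ and $\lambda=6\sqrt L$. Perform the wavelet transform and set $\hat\Theta_{J-1}=0$. For each level $j\le J-2$, with $N=N_j$, proceed as follows.

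- *Step 1:* Take two fixed disjoint blocks $D$ and $D'$, of $N$ rows each, from the finest details $Y_{J-1}$. Form $U=(Y_j+D)/\sqrt2$ and $V=(Y_j-D)/\sqrt2$.
- *Step 2:* Diagonalize $U^{\rm T}U-D'^{\rm T}D'$. For $0\le k\le N$, also diagonalize $U_S^{\rm T}U_S$, where $U_S$ consists of the $k$ rows of $U$ of largest norm. For each of these matrices and each $0\le d\le p$, form the projector $P$ on $d$ eigenvectors with the largest eigenvalues.
- *Step 3:* For each such $P$ and each $t\in\{2^{l/2}\lambda:0\le l\le\lceil\log_2p\rceil\}$, define a candidate $\hat M(P,t)$ by soft thresholding the $i$th column of $UP$ at $t\sqrt{P_{ii}}$.
- *Step 4:* Let $\hat M$ be the candidate closest to $V$, and set $\hat\Theta_j=\sqrt2\,\hat M$.

Finally, invert the wavelet transform. The only prior information used is the bound $1$ on the noise variances.

Projecting before thresholding allows lower thresholds, because the $P_{ii}$ have mean $d/p$. The thresholds are applied to the channels, whose regularity is assumed, and not to the principal components.

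**Remark 1.** Several ingredients are familiar. PCA at each level is due to Bakshi (1998), and the selection of rows by their norm to Johnstone and Lu (2009). Projection before denoising is common in hyperspectral imaging (Zhuang and Bioucas-Dias, 2018). Steps 1 and 4 are a variant of the twofold cross-validation of Nason (1996).

### 3.2. Theoretical results

#### 3.2.1. An oracle inequality

For an $N\times p$ matrix $B$, define

$$\phi_B(x)=\max_i\sum_k\min(B_{ki}^2,x).$$

This is the ideal risk of Donoho and Johnstone (1994) for the worst channel, at noise variance $x$. It is nondecreasing, and $\phi_B(cx)\le c\,\phi_B(x)$ for $c\ge1$. Hence, if $x_1,\dots,x_p\ge0$ have mean $\bar x>0$,

$$\sum_i\phi_B(x_i)\le\sum_i(1+x_i/\bar x)\,\phi_B(\bar x)=2p\,\phi_B(\bar x).\tag{6}$$

The next result makes no assumption on $\Theta$.

**Proposition 2.** *Let $\Sigma\in\mathcal S_m$ and $j\le J-2$. For every $N_j\times p$ matrix $B$ of rank at most $r$,*

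$$\mathbb E\|\hat\Theta_j-\Theta_j\|^2\le C\Big(\|\Theta_j-B\|^2+\|\Theta_{J-1}\|^2+Lp\,(1+\Phi)\Big),$$

*where $C$ is an absolute constant and*

$$\Phi=\min\Big\{\phi_B(1),\quad r+\phi_B\Big(\frac r{\sqrt m}\Big),\quad r+r\sqrt{\frac{N_j}m}+\phi_B\Big(\frac rm\Big)\Big\}.\tag{7}$$

**Proof.** Put $e=\|\Theta_{J-1}\|^2$. The matrices $U$, $V$ and $D'$ are independent, and their rows are independent with covariance $\Sigma$. In this proof, write $U=M+Z$ and $D'=H+Z'$, where $M$ and $H$ are the means. Then

$$\|H\|^2\le e,\qquad\|\sqrt2M-\Theta_j\|^2\le e,\qquad\|\mathbb EV-M\|^2\le2e.$$

Replace $B$ by $B/\sqrt2$, which does not increase $\phi=\phi_B$, and put $E=M-B$. It suffices to prove

$$\mathbb E\|\hat M-M\|^2\le C\big(\|E\|^2+e+Lp(1+\Phi)\big).$$

As $\Phi$ is nondecreasing in $r$, we take $r=\operatorname{rank}B$. If $B=0$, only the first term of (7) is needed. Let $Q$ be the projector on the row space of $B$.

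*(i) Selection.* Let $\xi$ be the maximum of $|\langle V-\mathbb EV,M_1-M_2\rangle|/\|M_1-M_2\|$ over distinct candidates, with $\xi=0$ if they all coincide. Given $U$ and $D'$, these are polynomially many centred Gaussian variables of variance at most $\kappa\le p$. Thus $\mathbb E\xi^2\le CLp$. For any candidate $\tilde M$, expanding $\|V-\hat M\|^2\le\|V-\tilde M\|^2$ gives

$$\|\hat M-\mathbb EV\|\le\|\tilde M-\mathbb EV\|+2\xi .$$

It remains to bound the expected error of the best candidate.

*(ii) A good event.* Let $T=32Lp/\sqrt m$, and denote rows by $U_k$, $M_k$, $Z_k$. With probability at least $1-C(np)^{-3}$,

$$\max_{k,i}|Z_{ki}|\le\lambda,\tag{8}$$

$$\|Z_S\|_{\rm op}^2\le2p+\kappa\lambda^2|S|\quad\text{for every set }S\text{ of rows},\tag{9}$$

$$\Big|\,\|U_k\|^2-\operatorname{tr}\Sigma-\|M_k\|^2\Big|\le\tfrac12\|M_k\|^2+T\quad\text{for every }k.\tag{10}$$

Indeed, (8) is a union bound. For (9), the Chevet–Gordon inequality (Gordon, 1985) gives $\mathbb E\|Z_S\|_{\rm op}\le\sqrt p+\sqrt{\kappa|S|}$. By concentration, this bound is exceeded by more than $\sqrt{8\kappa L|S|}$ with probability at most $(np)^{-4|S|}$. We sum over nonempty $S$.

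For (10), take $x=4L$. Except with probability $4\exp(-x)$,

$$\big|\|Z_k\|^2-\operatorname{tr}\Sigma\big|\le2\|\Sigma\|\sqrt x+2\kappa x,\qquad2|\langle M_k,Z_k\rangle|\le\tfrac12\|M_k\|^2+4\kappa x.$$

The first inequality is Lemma 1 of Laurent and Massart (2000), and the second follows from a Gaussian tail bound. We conclude with $\|\Sigma\|\le\sqrt{\kappa p}=\kappa\sqrt m$.

The candidate $\hat M(I,\lambda)$ is always within $\|Z\|+\lambda\sqrt{Np}$ of $M$. By the Cauchy–Schwarz inequality, the complement of the good event contributes at most $CL$ to the expected squared error of the best candidate.

*(iii) Thresholding after any projection.* For real $\theta,z$ and $u\ge0$,

$$|d_u(\theta+z)-\theta|\le\min(|\theta|,2u)+(|z|-u)_+.\tag{11}$$

This is immediate when $|z|\le u$, and follows in general because $d_u$ is 1-Lipschitz. Under (8) we obtain

$$\|\hat M(I,\lambda)-B\|^2\le C\big(\|E\|^2+Lp\,\phi(1)\big),$$

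which accounts for the first term of (7).

Now take $t$ in the grid with $\kappa\lambda^2\le t^2\le2\kappa\lambda^2$. For any unit vector $v$, apply (9) to $S=\{k:|Z_kv|>t\}$. This gives

$$\sum_k(|Z_kv|-t)_+^2\le\|Z_Sv\|^2-t^2|S|\le2p.$$

Let $P$ be any projector of rank $r$, possibly depending on the data. Its $i$th column has norm $\sqrt{P_{ii}}$, so

$$\sum_{k,i}\big(|(ZP)_{ki}|-t\sqrt{P_{ii}}\big)_+^2\le2p\sum_iP_{ii}=2pr.$$

By (6), $\sum_i\phi(4t^2P_{ii})\le CLp\,\phi(r/m)$. Write $B^\perp=B(I-P)$, so that $UP=B+ZP+(EP-B^\perp)$. Then (11) and the Lipschitz property give, on the good event,

$$\|\hat M(P,t)-B\|^2\le C\big(\|E\|^2+\|B^\perp\|^2+pr+Lp\,\phi(r/m)\big).\tag{12}$$

It remains to bound $\|B^\perp\|$ for two of the projectors of Step 2.

*(iv) PCA of the whole level.* Let $P$ be the leading projector of rank $r$ of $U^{\rm T}U-D'^{\rm T}D'$, and put $\Delta=P-Q$. The inner product of that matrix with $\Delta$ is nonnegative. Since $B\Delta=-B^\perp$, this reads

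$$\|B^\perp\|^2\le-2\langle E+Z,B^\perp\rangle+\big\langle(E+Z)^{\rm T}(E+Z)-D'^{\rm T}D',\ \Delta\big\rangle.\tag{13}$$

Let $\Pi$ project on the column space of $B$. The first term is at most $2\|B^\perp\|(\|E\|+\|\Pi Z\|)$, and $\mathbb E\|\Pi Z\|^2\le rp$. The second term is at most

$$\|E\|^2+\|H\|^2+2\sqrt{2r}\,\|E^{\rm T}Z-H^{\rm T}Z'\|+2r\,\|Z^{\rm T}Z-Z'^{\rm T}Z'\|_{\rm op}.$$

We have $\mathbb E\|E^{\rm T}Z-H^{\rm T}Z'\|^2\le p(\|E\|^2+\|H\|^2)$. The bound of Koltchinskii and Lounici (2017) gives

$$\mathbb E\|Z^{\rm T}Z-N\Sigma\|_{\rm op}\le C\Big(\sqrt{N\|\Sigma\|_{\rm op}\operatorname{tr}\Sigma}+\operatorname{tr}\Sigma\Big)\le Cp\big(\sqrt{N/m}+1\big),$$

and likewise for $Z'$. Therefore

$$\mathbb E\|B^\perp\|^2\le C\big(\|E\|^2+e+pr+pr\sqrt{N/m}\big).$$

With (12), this accounts for the third term of (7).

*(v) PCA of the large rows.* If $r>\sqrt m$, the second term of (7) exceeds the first. So let $r\le\sqrt m$, and work on the good event.

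The set $S=\{k:\|U_k\|^2>\operatorname{tr}\Sigma+2T\}$ is one of those used in Step 2. By (10), $\|M_k\|^2>2T/3$ on $S$, and $\|M_k\|^2\le6T$ outside $S$. Hence

$$T|S|+\|M_{S^c}\|^2\le6\sum_k\min(\|M_k\|^2,T)\le12\|E\|^2+12\sum_k\min(\|B_k\|^2,T).\tag{14}$$

The rank constraint turns the sparsity of the channels into sparsity of the rows. Since $B_k=B_kQ$, we have $B_{ki}^2\le Q_{ii}\|B_k\|^2$. For a nonzero row it follows that

$$B_{ki}^2\min\big(1,T/\|B_k\|^2\big)\le\min(B_{ki}^2,Q_{ii}T).$$

Summing over $k$ and $i$ and using (6),

$$\sum_k\min(\|B_k\|^2,T)\le2p\,\phi(rT/p)\le64Lp\,\phi(r/\sqrt m).\tag{15}$$

Let $P$ be the leading projector of rank $r$ of $U_S^{\rm T}U_S$. The argument giving (13) now gives

$$\|B_S^\perp\|^2\le-2\langle E_S+Z_S,B_S^\perp\rangle+\|(E_S+Z_S)P\|^2 .$$

Both $B_S^\perp$ and $P$ have rank at most $r$, so $\|B_S^\perp\|\le3(\|E\|+\sqrt r\,\|Z_S\|_{\rm op})$. By (9) and $r\le\sqrt m$, we have $r\|Z_S\|_{\rm op}^2\le2rp+2T|S|$. Also $\|B_{S^c}^\perp\|\le\|M_{S^c}\|+\|E\|$. Combining these bounds with (14) and (15),

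$$\|B^\perp\|^2\le C\big(\|E\|^2+rp+Lp\,\phi(r/\sqrt m)\big).$$

As $\phi(r/m)\le\phi(r/\sqrt m)$, inequality (12) gives the second term of (7). □

#### 3.2.2. Rate over Besov balls

For $\pi\le2$, let $b$ and $\nu$ be as in (3), put $\tau=\min(1,\nu)$, and define the critical size $N_*$ of a level by

$$\nu\,N_*^{b/2}=n^{\pi/2}\,\tau^{1-\pi/2}.\tag{16}$$

When $\pi<2$, definition (3) says that $n\gamma=\nu\sqrt{N_*}$.

**Theorem 2.** *In the model of Section 2.1, for all $n,p,m,r$, the procedure of Section 3.1 satisfies*

$$\mathcal R(\hat\Theta)\le C\,\log n\,\log(np)\ \rho_{\rm poly}.$$

**Proof.** By Hölder's inequality, a ball with $\pi>2$ is contained in a ball with $\pi=2$ and radius $2C_0$. So let $\pi\le2$. Then $s\ge1/2$, and therefore $\|\Theta_{J-1}\|^2\le Cp$.

Apply Proposition 2 with $B=\Theta_j$. Since $\min(\theta^2,x)\le|\theta|^\pi x^{1-\pi/2}$ and $\pi s=(b-1)/2$,

$$\phi_B(x)\le C\min\big\{2^jx,\ x^{1-\pi/2}n^{\pi/2}2^{-j(b-1)/2}\big\}\le Cn\,\psi(n/x).\tag{17}$$

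The first term of (7) gives $\Phi\le Cn\psi(n)$. If $2^j\le N_*$, the third term gives

$$\Phi\le C\big(r+\nu\sqrt{N_*}+n\psi(nm/r)\big).$$

If $2^j>N_*$, the first two terms, together with (16) and (17), give

$$\Phi\le r+\phi_B(\tau)\le r+C\nu\sqrt{N_*}.$$

For $\pi<2$ this proves $\Phi\le Cn\rho_{\rm poly}$. For $\pi=2$, the quantity $\nu\sqrt{N_*}$ equals $nN_*^{-2\alpha}$ and is at most $r+rN_*/m$. It is thus at most $r+n\psi(nm/r)$, and the same conclusion holds. We sum over the levels and use $\rho_{\rm poly}\ge1/n$. □

**Remark 2.** For $\pi<2$ and $r\le\sqrt m$, the term $\gamma$ is the squared minimax testing rate of Lepski and Spokoiny (1999) for a single channel with sample size $n\sqrt m/r$.

### 3.3. Computational lower bounds

We use a weak form of the bipartite planted clique conjecture of Brennan and Bresler (2020).

**Hypothesis (BPC).** *Let $\epsilon>0$. Consider any sequence of sizes with $N,m\to\infty$, $\log N\asymp\log m$, $k_1\le N^{1/2-\epsilon}$ and $k_2\le m^{1/2-\epsilon}$. No randomized polynomial-time test distinguishes, with error probabilities tending to zero, an $N\times m$ matrix of independent fair bits from such a matrix in which a uniformly chosen $k_1\times k_2$ submatrix has been set to one.*

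We need this hypothesis with unequal sides. We do not know whether that case follows from the ordinary planted clique conjecture.

**Theorem 3.** *In the model of Section 2.1, let $p\ge m$ and $r$ be the integer parts of fixed nonnegative powers of $n$, and let $\eta>0$.*

*(a) Under (BPC), no polynomial-time estimator satisfies $\mathcal R(\hat\Theta)\le n^{-\eta}\rho_{\rm poly}$ for all large $n$.*

*(b) Unconditionally, there is $\zeta>0$ such that, for all large $n$, every estimator whose entries are polynomials of degree at most $n^\zeta$ in the data satisfies $\mathcal R(\hat\Theta)\ge n^{-\eta}\rho_{\rm poly}$.*

**Proof.** Assume (5). All the rates are, up to bounded factors, powers of $n$. If $\rho_{\rm poly}=O(\rho_{\rm stat})$, Theorem 1 gives both statements.

Otherwise $\pi<2$, the ratio $m/r$ grows like a positive power of $n$, and $\rho_{\rm poly}\le2\gamma$ for large $n$. Moreover $n\gamma/r=\sqrt{N_*/m}$ grows like a positive power of $n$. From (16) and $\nu\ge\tau\ge m^{-1/2}$,

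$$N_*^b\le(n\sqrt m)^\pi\le n^\pi N_*^{\pi/2}.$$

As $b-\pi/2\ge1+\pi/2>\pi$, we get $N_*=o(n)$. Thus the largest power of two $N\le N_*$ is the size of a level.

*A hard signal.* Fix a small $\delta\in(0,\eta/6]$ and put

$$a=n^{-\delta},\qquad k_1=\lfloor a\sqrt N\rfloor,\qquad k_2=\lfloor a\sqrt m\rfloor,\qquad w=n^{\delta\pi/(2+2\pi)}\le n^{\delta/2}.$$

Let $B=B_1+\dots+B_r$, where $B_l=a\,u_lv_l^{\rm T}$. Here $u_l\in\{0,1\}^N$ and $v_l\in\{0,1\}^m$ are the indicators of independent uniform subsets of sizes $k_1$ and $k_2$. Each block has energy $\omega=\|B_l\|^2=a^2k_1k_2$. If $\delta$ is small enough, then for large $n$,

$$\frac{r\omega}{nm}\asymp n^{-4\delta}\gamma,\qquad\frac\omega r\ge\frac\omega m\ge n^\delta.\tag{18}$$

Let $h$ be the largest power of two not exceeding $1/\tau$. Split the channels into groups of size $h$. Let $O$ be the orthogonal block diagonal matrix with a normalized Hadamard matrix on each group. This spreading of columns is akin to the reflection cloning of Brennan et al. (2018). Define $\Theta$ to be $BO$ on the level with $N$ rows, and zero elsewhere.

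Let $\Omega$ be the event that, for every group $I$ and every row $k$,

$$\sum_l\sum_{i\in I}v_{li}\le w\,\nu/\tau,\qquad\sum_l\sum_{i\in I}u_{lk}v_{li}\le w.$$

The first quantity is a sum of independent hypergeometric variables. Its mean is $rk_2h/m\le\nu/\tau$, and $\nu/\tau\ge1$. If $\nu\le1$, the first inequality implies the second. If $\nu>1$, then $h=1$ and the second quantity is binomial with mean at most $r/\sqrt{Nm}\le1$. Chernoff's bound gives $\mathbb P(\Omega^c)\le2Nm\,2^{-w}$ for large $n$.

On $\Omega$, a column of $BO$ has at most $k_1w\nu/\tau$ nonzero entries, each of absolute value at most $aw\sqrt{2\tau}$. By (16), the $\pi$th power of its $\ell_\pi$ norm is at most

$$2a^\pi w^{1+\pi}\sqrt N\,\nu\,\tau^{\pi/2-1}\le2n^{-\delta\pi/2}\big(\sqrt n\,N^{-s}\big)^\pi.$$

Hence $\Theta\in\mathcal M_r$ on $\Omega$ for large $n$.

Any estimator $\hat\Theta$ gives an estimator $\hat B$ of $B$ from $B+G$, where $G$ is a standard Gaussian matrix. Multiply by $O$, fill the other levels with fresh noise, apply $\hat\Theta$, and multiply the relevant level by $O^{\rm T}$. Then

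$$\mathbb E\big(\|\hat B-B\|^2\mid\Omega\big)\le nm\,\mathcal R(\hat\Theta).\tag{19}$$

*Proof of (a).* Suppose that a polynomial-time estimator contradicts (a). By (18) and (19),

$$\mathbb E\big(\|\hat B-B\|^2\mid\Omega\big)=O(n^{-\delta}r\omega).$$

On $\Omega$ each entry is covered by at most $w$ blocks, so

$$\|B\|^2\le wr\omega,\qquad\sum_l\langle\hat B-B,B_l\rangle^2\le w\omega\,\|\hat B-B\|^2.$$

Given $\Omega$ the blocks are exchangeable, and $\hat B$ depends on them only through their sum. Therefore

$$\mathbb E\big(\langle\hat B-B,B_1\rangle^2\mid\Omega\big)=O(wn^{-\delta}\omega^2)=o(\omega^2).$$

Also $\langle B,B_1\rangle\ge\omega$, because all entries are nonnegative. With probability tending to one we thus have $\langle\hat B,B_1\rangle\ge\omega/2$ and $\|\hat B\|\le2\sqrt{wr\omega}$. By (18), this implies

$$\langle\hat B,B_1\rangle\ge\tfrac14\,n^{\delta/4}\,\|\hat B\|>0.\tag{20}$$

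Now take a bit matrix from (BPC), and convert it to Gaussian form in the manner of Ma and Wu (2015). Let $\varphi$ be the standard normal density, and let $\varphi_1$ be the density of $N(\sqrt2a,1)$ conditioned on $[-\log n,\log n]$. For large $n$ we have $\varphi_1\le2\varphi$, so $\varphi_0=2\varphi-\varphi_1$ is a density. Replace each bit $x$ by a draw from $\varphi_x$, obtained by rejection sampling from $\varphi$ with at most $n$ trials. Call the result $A$.

Up to $o(1)$ in total variation, $A$ is standard Gaussian under the null hypothesis, and is $\sqrt2B_1$ plus standard Gaussian noise under the alternative. With a fresh standard Gaussian matrix $G'$, form $A^\pm=(A\pm G')/\sqrt2$. These are two copies with independent standard noises, and with common mean $0$ or $B_1$.

Draw $B_2,\dots,B_r$ and compute $\hat B$ from $A^++B_2+\dots+B_r$. Reject the null hypothesis if

$$\langle\hat B,A^-\rangle>\|\hat B\|\log n.$$

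The noise of $A^-$ is independent of $\hat B$. The rejection probability therefore tends to $0$ under the null hypothesis and, by (20), to $1$ under the alternative. This contradicts (BPC).

*Proof of (b).* Define $\zeta$ by $n^\zeta=\sqrt w$. Averaging over the fresh noise makes $\hat B$ a polynomial of degree at most $n^\zeta$ in $B+G$, and preserves (19).

We use the cumulant bound of Schramm and Wein (2022, Theorem 2.2). For any bounded random $B$ independent of $G$, any position $z_0$ and any such polynomial,

$$\mathbb E(\hat B_{z_0}-B_{z_0})^2\ge\mathbb EB_{z_0}^2-\sum_{0\le d\le n^\zeta}\frac1{d!}\sum_{z_1,\dots,z_d}\operatorname{cum}(B_{z_0},\dots,B_{z_d})^2.\tag{21}$$

First evaluate the right side without conditioning on $\Omega$. Put $\mu=\mathbb EB_{z_0}=rak_1k_2/(Nm)$. Then $\mu=o(a)$ and $\mathbb EB_{z_0}^2\ge a\mu$.

Cumulants add over the independent blocks. If $z_0,\dots,z_d$ occupy $x$ rows and $y$ columns, the moment–cumulant formula gives

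$$|\operatorname{cum}(B_{z_0},\dots,B_{z_d})|\le r\,a^{d+1}(d+1)^{d+1}(k_1/N)^x(k_2/m)^y.$$

Sum $(k_1/N)^{2x}$ over the successive row indices. The $i$th index either repeats one of at most $i$ earlier ones, or is new, and the new choices have total weight at most $k_1^2/N\le1$. The sum is thus at most $(k_1/N)^2(d+1)!$. The columns are treated in the same way.

The term of order $d$ in (21) is therefore at most $\mu^2\big(a^2(d+1)^6\big)^d$. As $\zeta\le\delta/4$, these terms sum to at most $2\mu^2$ for large $n$. So the right side of (21) is at least $(1-o(1))a\mu$.

Now condition on $\Omega$. The entries of $B$ are bounded by $n$, and (21) involves $n^{O(\sqrt w)}$ cumulants of order at most $\sqrt w+1$. By the moment–cumulant formula, its right side changes by at most $n^{O(\sqrt w)}\,\mathbb P(\Omega^c)$. This tends to zero faster than every power of $1/n$. Summing over $z_0$ gives

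$$\mathbb E\big(\|\hat B-B\|^2\mid\Omega\big)\ge(1-o(1))\,Nm\,a\mu=(1-o(1))\,r\omega.$$

By (18) and (19), $\mathcal R(\hat\Theta)\ge cn^{-4\delta}\gamma$, which proves (b). □

**Remark 3.** The rates (1) and (2) differ somewhere for every $\pi<2$. Take $r=1$ and $m=\lfloor n^{1/(2\alpha)}\rfloor$, so that $\rho_{\rm stat}\asymp1/n$. Then (16) gives $N_*^b\asymp m^{b+1-\pi/2}$, and $n\gamma=\sqrt{N_*/m}$ grows like a positive power of $n$.

### 3.4. An example

Take $\alpha=\pi=1$, the indices associated with signals of bounded variation such as "Blocks". Let $r=1$, $\Sigma=I$ and $p=m=\lfloor n^\beta\rfloor$. The univariate rate is $n^{-2/3}$, and Table 1 gives the multivariate rates.

**Table 1.** Rates for $\alpha=\pi=1$, rank one and white noise.

| Range of $\beta$ | $\rho_{\rm stat}$ | $\rho_{\rm poly}$ |
|---|---|---|
| $[0,\,2/7]$ | $(np)^{-2/3}$ | $(np)^{-2/3}$ |
| $[2/7,\,1/2]$ | $(np)^{-2/3}$ | $(n\sqrt p)^{-3/4}$ |
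| $[1/2,\,2/3]$ | $1/n$ | $(n\sqrt p)^{-3/4}$ |
| $[2/3,\,\infty)$ | $1/n$ | $1/n$ |

In this setting, with $\Sigma=I$ known and no change of basis, the procedure of Aminghafari et al. (2006) thresholds the details at $\sqrt{2\log n}$. It applies a PCA either to the approximation coefficients or to the final estimate. The next result shows that its risk exceeds $\rho_{\rm poly}$ by a power of $n$.

**Proposition 3.** *Let $0<\beta<1$. For either variant of that procedure, any nonrandom decomposition level, and any rule keeping at least one principal component, the maximal risk over $\mathcal M_1$ is at least $cn^{-2/3}p^{-1/3}$ for large $n$.*

**Proof.** Let $\bar N=n^{1/3}p^{2/3}$, so that $p\ll\bar N\ll n$. Let $N_A$ be the number of approximation rows.

If $N_A\ge\bar N$, take $\Theta=0$. The estimated approximation block is $Z_AP$, where $Z_A$ is an $N_A\times p$ standard Gaussian matrix and $P$ is a nonzero projector. With probability tending to one, the smallest singular value of $Z_A$ is at least $\sqrt{N_A}/2$. The risk is then at least $c\bar N/(np)$.

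If $N_A<\bar N$, the level with $N\in[\bar N,2\bar N)$ rows is thresholded. In all channels, give the value $\min(1,C_0)$ to the same $K=\lfloor\sqrt{n/N}\rfloor$ rows of this level. This signal belongs to $\mathcal M_1$. Each of these rows is set entirely to zero with probability at least $1-pn^{-1+o(1)}$, and the PCA leaves a zero detail row unchanged. The risk is at least $cK/n$.

Both bounds have the order $n^{-2/3}p^{-1/3}$. □

## 4. Conclusion

For Besov balls with $\alpha\ge\max(1/\pi,1/2)$, the gain available from linear relations between channels is given by (1). A PCA at each level, followed by thresholding of the channels at the reduced noise level, attains (2) within logarithmic factors, and chooses the number of components and the treatment of each level from the data. When the dimensions are powers of $n$ and (BPC) holds, no polynomial-time method has a better exponent.

Three questions remain open. The first is to find the exact logarithmic factors in polynomial time. The second is to find the rates for a given covariance matrix, since our lower bounds concern the worst case over $\mathcal S_m$. The third is to base Theorem 3(a) on the ordinary planted clique conjecture.

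## References

Aminghafari, M., Cheze, N., Poggi, J.-M., 2006. Multivariate denoising using wavelets and principal component analysis. Comput. Statist. Data Anal. 50, 2381–2398.

Bakshi, B., 1998. Multiscale PCA with application to multivariate statistical process monitoring. AIChE J. 44, 1596–1610.

Berthet, Q., Rigollet, P., 2013. Complexity theoretic lower bounds for sparse principal component detection. Proc. Conference on Learning Theory.

Birgé, L., Massart, P., 2000. An adaptive compression algorithm in Besov spaces. Constr. Approx. 16, 1–36.

Birnbaum, A., Johnstone, I., Nadler, B., Paul, D., 2013. Minimax bounds for sparse PCA with noisy high-dimensional data. Ann. Statist. 41, 1055–1084.

Brennan, M., Bresler, G., 2020. Reducibility and statistical-computational gaps from secret leakage. Proc. Conference on Learning Theory.

Brennan, M., Bresler, G., Huleihel, W., 2018. Reducibility and computational lower bounds for problems with planted sparse structure. Proc. Conference on Learning Theory.

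Bunea, F., She, Y., Wegkamp, M., 2012. Joint variable and rank selection for parsimonious estimation of high-dimensional matrices. Ann. Statist. 40, 2359–2388.

Donoho, D., Johnstone, I., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

Donoho, D., Johnstone, I., 1998. Minimax estimation via wavelet shrinkage. Ann. Statist. 26, 879–921.

Even, B., Giraud, C., Verzelen, N., 2025. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.

Gordon, Y., 1985. Some inequalities for Gaussian processes and applications. Israel J. Math. 50, 265–289.

Guruswami, V., Sinop, A., 2012. Optimal column-based low-rank matrix reconstruction. Proc. ACM-SIAM Symposium on Discrete Algorithms, 1207–1214.

Johnstone, I., Lu, A., 2009. On consistency and sparsity for principal components analysis in high dimensions. J. Amer. Statist. Assoc. 104, 682–693.

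Koltchinskii, V., Lounici, K., 2017. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23, 110–133.

Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. Ann. Statist. 28, 1302–1338.

Lepski, O., Spokoiny, V., 1999. Minimax nonparametric hypothesis testing: the case of an inhomogeneous alternative. Bernoulli 5, 333–358.

Ma, Z., Wu, Y., 2015. Computational barriers in minimax submatrix detection. Ann. Statist. 43, 1089–1116.

Matsuda, T., 2022. Adapting to general quadratic loss via singular value shrinkage. arXiv:2205.13840.

Nason, G., 1996. Wavelet shrinkage using cross-validation. J. Roy. Statist. Soc. Ser. B 58, 463–479.

Schramm, T., Wein, A., 2022. Computational barriers to estimation from low-degree polynomials. Ann. Statist. 50, 1833–1858.

Yang, D., Ma, Z., Buja, A., 2016. Rate optimal denoising of simultaneously sparse and low rank matrices. J. Mach. Learn. Res. 17 (92), 1–27.

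Zhuang, L., Bioucas-Dias, J., 2018. Fast hyperspectral image denoising and inpainting based on low-rank and sparse representations. IEEE J. Sel. Top. Appl. Earth Obs. Remote Sens. 11, 730–742.
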